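# The Exact Substructure Counting Power of Rooted Subgraph GNNs and ESC-GNN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which connected substructures can be counted by rooted subgraph GNNs and by their efficient substitute, ESC-GNN. Yan et al. showed that an $m$-WL backbone on subgraphs rooted at connected $k$-tuples counts every substructure with at most $m+k$ nodes, and that ESC-GNN counts stars and small cycles, cliques and paths. We replace both guarantees by necessary and sufficient conditions for substructures of any size. For subgraph GNNs, the condition covers every $k$, $m$ and hop parameter. For ESC-GNN with at least two hops, we list the countable subgraphs: they form three infinite families and three further graphs. We also show that no fixed order of distance histograms retains the counting power of subgraph GNNs.

## 1 Introduction

Message passing neural networks (MPNNs) cannot count triangles [2], and substructure counting has become a standard test for stronger models. Subgraph GNNs pass more of this test by running a backbone network on many rooted subgraphs, at a high cost.

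Yan et al. [1, Theorem 4.4] proved that an $m$-WL backbone on subgraphs rooted at connected $k$-tuples can count all connected substructures with at most $m+k$ nodes. They then proposed ESC-GNN, which stores distance histograms on the edges and runs one MPNN. They showed that it counts stars, and cycles, cliques and paths with at most four nodes [1, Theorem 5.2].

These guarantees leave most substructures undecided. Exact answers are known for the WL hierarchy [4, 5] and for unrestricted roots [6, 7]. They do not cover connected roots, bounded radius or precomputed histograms, which are the features that make the models of [1] efficient. We therefore ask: **exactly** which substructures do these models count? Our contributions are the following.

(1) We characterize the counting power of subgraph GNNs for all $k$, $m$ and hop parameters (Theorem 4.1). In particular, the bound $m+k$ rises to $m+k+1$ with the clique as the only exception, and we find the least radius for each bound.

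(2) We characterize the counting power of ESC-GNN with at least two hops, and of its higher-order extensions (Theorem 5.2). Distances beyond adjacency contribute nothing to it.

(3) We give the complete list of connected subgraphs that ESC-GNN counts with at least two hops (Theorem 5.3).

## 2 Related Works

### 2.1 Representation power of GNNs

Arvind et al. [3] listed the subgraphs counted by 1-WL. Theorem 5.3 is the corresponding list for ESC-GNN. Neuen [4] and Lanzinger and Barceló [5] settled every level of the WL hierarchy, using treewidth and the homomorphism basis of Curticapean, Dell and Marx [14]. We use the same basis. Zhou and Zhang [8] study homomorphism counts for generalized folklore WL algorithms.

### 2.2 Subgraph GNNs

The closest result to Theorem 4.1 is due to Zhang et al. [6]. They show that an MPNN run on the whole graph, with an arbitrary marked $k$-tuple, counts homomorphisms from the graphs that become forests after $k$ node deletions. Schindling [7] characterizes subgraph counting for logics with non-reusable variables, which act as roots placed adaptively and anywhere. Work on local subgraphs includes cycle counting with edge roots [9], WL on node neighborhoods [10], and a logical characterization of nested ego networks [11]. Theorem 4.1 treats connected roots, radius and backbone order together.

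### 2.3 Structural encodings on graphs

Bouritsas et al. [12] add substructure counts as features. Barceló et al. [13] describe MPNNs with node-level homomorphism counts through trees with attached patterns. The positive half of Theorem 5.2 adapts that idea to edges. The five-node counterexamples for cycles and stars in [1] compare the embeddings of one rooted edge, so they do not decide graph-level counting. We know of no earlier exact result for ESC-GNN.

## 3 Preliminaries

Input graphs are finite, simple and unlabeled. A *pattern* is a connected graph with at least one edge. An $L$-cycle or $L$-clique has $L$ nodes, and an $L$-path has $L$ edges. A *quotient* of $S$ is obtained by merging two nonadjacent nodes, zero or more times. We write $\hom(F,G)$ for the number of homomorphisms and $\mathrm{tw}$ for treewidth, with $\mathrm{tw}(\emptyset)=0$.

A *motif parameter* is a finite sum $p=\sum_F\alpha_F\hom(F,\cdot)$ over pairwise non-isomorphic patterns. Its *support* is $\{F:\alpha_F\ne0\}$.

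**Definition 3.1.** A model *computes* $p$ if it distinguishes any two graphs on which $p$ differs. It *subgraph-counts* (*induced-counts*) $S$ if it computes the number of subgraphs (induced subgraphs) isomorphic to $S$.

This is the graph-level notion of [1, 2]. As in [1], $m$-WL aggregates each coordinate separately, so 2-WL has the power of an MPNN. We use three known facts.

**Fact 3.2** ([14]). The subgraph count of a pattern $S$ is a motif parameter whose support is the set of quotients of $S$. If $S$ has $n$ nodes, its induced count is a motif parameter whose support contains $S$ and $K_n$ and has no member with more than $n$ nodes.

**Fact 3.3** ([15, 16, 17]). For $m\ge2$ and two node-labeled graphs, the following are equivalent:

- they have the same $m$-WL color histograms;
- they satisfy the same sentences of the $m$-variable counting logic $\mathsf C^m$;
- they receive equally many label-preserving homomorphisms from each labeled graph of treewidth less than $m$.

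**Fact 3.4** ([18]). If $\mathrm{tw}(J)\ge m$, one can assign to every set $Z$ of at most $m$ nodes a component $\beta(Z)$ of $J-Z$ so that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.

## 4 Counting Power of Subgraph GNNs

### 4.1 Subgraph GNNs

Let $k\ge1$, $m\ge2$ and $1\le h\le\infty$. A $k$-tuple $\vec v$, possibly with repeated entries, is *connected* if its nodes induce a connected graph. Let $G^h_{\vec v}$ be the subgraph induced by the nodes reachable from $\vec v$ in at most $h$ steps. Each node is labeled by its distances, within this subgraph, to the $k$ roots.

The *$(k,m,h)$-subgraph GNN* of [1] runs $m$-WL on $G^h_{\vec v}$ for every connected $\vec v$ and outputs the multiset of the resulting color histograms. The update in [1] also passes the color of the root to every tuple. This adds no information, because the labels identify the roots.

### 4.2 Exact counting power

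All proofs are in the appendix.

**Theorem 4.1.** *The $(k,m,h)$-subgraph GNN computes a motif parameter if and only if every $F$ in its support has a connected node set $R$ such that*

$$|R|\le k,\qquad \mathrm{tw}(F-R)<m,\qquad d(z,R)\le h\ \text{ for all }z\in V(F).\tag{1}$$

*In particular, it subgraph-counts $S$ if and only if every quotient of $S$ has such a set.*

**Corollary 4.2.** *The $(k,m,h)$-subgraph GNN*

1. *counts all patterns with at most $m+k$ nodes, in either sense, if and only if $h\ge\lceil m/2\rceil$;*
2. *subgraph-counts all patterns with at most $m+k+1$ nodes other than $K_{m+k+1}$ if and only if $h\ge\lceil (m+1)/2\rceil$, and never counts that clique;*
3. *induced-counts no pattern with more than $m+k$ nodes.*

**Compared with globally expressive models.** For $h\ge\lceil(m+1)/2\rceil$, the model subgraph-counts the same patterns as $(m+k)$-WL up to $m+k+1$ nodes. The agreement can fail at the next size.

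Take $k=m=2$, and let $S$ consist of a 3-path and two nonadjacent nodes joined to all four path nodes. Deleting these two nodes leaves a forest, and every proper quotient of $S$ is a proper subgraph of $K_5$. Thus 4-WL counts $S$, as does an MPNN with arbitrary root pairs [6]. However, deleting any two adjacent nodes leaves a cycle, so no $(2,2,h)$-subgraph GNN counts $S$.

## 5 Counting Power of ESC-GNN

### 5.1 Framework of ESC-GNN

For an edge $uv$, label each node $x$ of $G^h_{uv}$ by $(d(x,u),d(x,v))$. The structural embedding $s_{uv}$ of [1] consists of three kinds of histogram on this subgraph: of degrees, of distances to each root, and of edges according to the labels of their ends. At full expressive power, ESC-GNN starts from a constant color and iterates

$$c^{t+1}(v)=\mathrm{HASH}\big(c^t(v),\{\!\!\{(c^t(u),s_{uv}):uv\in E\}\!\!\}\big).$$

It outputs the histogram of node colors after any number of iterations.

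For $r\ge2$, the *order-$r$ ESC-GNN* also stores in $s_{uv}$, for $3\le j\le r$, the histogram of labeled isomorphism types of connected induced $j$-node subgraphs of $G^h_{uv}$. Order 2 is the original model.

### 5.2 Representation power of ESC-GNN

A *block* is a maximal 2-connected subgraph, and thus has at least three nodes.

**Definition 5.1.** An edge $uv$ of a block $B$ of $F$ is an *$r$-spine* if every component of $F-u-v$ that intersects $B$ has at most $r$ nodes. A pattern is *$r$-thin* if each of its blocks has an $r$-spine.

**Theorem 5.2.** *Let $h\ge r\ge2$. The order-$r$ ESC-GNN computes a motif parameter if and only if every pattern in its support is $r$-thin. The condition is necessary for every $h\ge2$.*

For the original model, the condition on quotients can be solved explicitly.

**Theorem 5.3.** *For $h\ge2$, ESC-GNN subgraph-counts a pattern $S$ if and only if one of the following holds.*

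- **(a)** *$S$ has an edge $uv$ such that $S-u-v$ has at most one edge.*
- **(b)** *$S$ has a triangle $uxy$ with $\deg x=\deg y=2$, and the edges of $S-\{u,x,y\}$ number at most two or form a triangle.*
- **(c)** *$S$ is a 4-clique with a pendant 2-path and any number of pendant edges, all attached at the same node.*
- **(d)** *$S$ is a 4-clique with a pendant 3-path, or a 4-clique and a 4-cycle glued at one node, or a 4-clique and a 4-cycle glued along one edge.*

Family (a) alone contains every pattern in [1, Theorem 5.2], as well as 15 of the 21 patterns with five nodes.

**Corollary 5.4.** *For $h\ge r$, the order-$r$ ESC-GNN subgraph-counts $L$-cycles, $L$-cliques and $L$-paths if and only if $L\le r+2$. It induced-counts a pattern if and only if the pattern has at most $r+2$ nodes. The impossibility statements hold for every $h\ge1$.*

**The role of distance.** The sufficiency proof of Theorem 5.2 only asks whether a distance is 0, 1 or larger, and it never uses the degree histogram. For $h\ge r$, truncating distances at 2 and dropping degrees therefore loses no motif parameter.

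**Compared with subgraph GNNs.** The quotients of $K_{2,r+1}$ have the form $K_{1,j}$ or $K_{2,j}$, so even the $(1,2,2)$-subgraph GNN counts it. Deleting the ends of any edge leaves a connected graph on $r+1$ nodes, so it is not $r$-thin. Hence, for $h\ge2$, no fixed order of ESC-GNN has all the counting power of node-rooted subgraph MPNNs.

## 6 Conclusion

We have characterized the graph-level counting power of both models of [1]. A subgraph GNN counts a pattern exactly when every quotient has a small connected set that is close to all nodes and whose removal leaves small treewidth. ESC-GNN with at least two hops counts exactly the patterns of Theorem 5.3. Its list is much longer than was known, but it omits patterns as small as $K_{2,3}$ that node-rooted subgraph GNNs count.

## A The Counterexample Graphs

We use Cai–Fürer–Immerman graphs [15], in Fürer's variant as presented in [19], with multiplicities and added hubs. Moving the twist along a robber's strategy follows [4, 20]. Using these graphs to isolate one term of a motif parameter is an idea of Curticapean [21].

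Fix a pattern $F$, and let $F^+$ be $F$ with a new node $\infty$ adjacent to all others. Choose integers $w_z\ge1$ for $z\in V(F)$, and $w_\infty\ge0$.

- The *fiber* over $z\in V(F)$ consists of the triples $(z,a,i)$, where $1\le i\le w_z$ and $a$ is a 0/1 vector of even weight indexed by the edges at $z$.
- The fiber over $\infty$ consists of $w_\infty$ *hubs*. They are pairwise nonadjacent, and adjacent to all other nodes.

In the graph $X$, the nodes $(z,a,i)$ and $(z',a',i')$ are adjacent if $f=zz'$ is an edge of $F$ and $a_f=a'_f$. For an edge $e$ of $F$, the graph $X_e$ has the same nodes and the same rule, except that for $f=e$ it requires $a_f\ne a'_f$. Thus $X$ and $X_e$ coincide once the fiber over either end of $e$ is deleted.

We say that an edge *meets* a node set if it has an end in that set.

**Lemma A.1.** *Let $R\subseteq V(F^+)$, let $D$ be a component of $F-R$, and let $e$ meet $D$.*

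*(a) If $f$ meets $D$, there is an isomorphism $X_f\to X_e$ that preserves every fiber and fixes every node over $R$.*

*(b) Let $\vec x$ be a tuple of nodes over $R$, and let $z_1,\dots,z_j\in V(F^+)$ with $j<|D|$. The number of tuples $\vec y$ over $(z_1,\dots,z_j)$ for which $(\vec x,\vec y)$ has prescribed equalities and adjacencies is the same in $X$ and $X_e$.*

*Proof.* (a) If $e\ne f$ share an end $z\in D$, flip coordinates $e$ and $f$ throughout the fiber over $z$. In general, compose such maps along a path in $D$.

(b) Choose a node of $D$ outside $\{z_1,\dots,z_j\}$, and an edge $f$ at it. The counts agree in $X$ and $X_f$, and (a) transfers them to $X_e$. ∎

Taking $R=\emptyset$, all the graphs $X_e$ are isomorphic by fiber-preserving maps.

**Lemma A.2.** *If $F$ is in the support of $p$, then $p(X)\ne p(X_e)$ for some weights with $w_\infty=0$, and also for some weights with $w_\infty\ge1$.*

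*Proof.* The weights replace nodes by nonadjacent twins. So $\hom(J,X)$ is a polynomial in the weights: each homomorphism into the graph with all weights 1 contributes the product, over the nodes of $J$, of the weight of the fiber they are sent to. The same holds for $X_e$.

The coefficient of $\prod_{z\in V(F)}w_z$ counts the homomorphisms that project to a bijective homomorphism $\psi:J\to F$. If the image of $\psi$ misses an edge $f$, then $\psi$ has the same lifts to $X$ and $X_f$, and hence equally many to $X_e$.

Otherwise $\psi$ is an isomorphism. It lifts to $X$ by using zero vectors. It has no lift to $X_e$, since the sum of all coordinates would be even when grouped by nodes and odd when grouped by edges.

The coefficient in $p(X)-p(X_e)$ is therefore a positive multiple of $\alpha_F$. This polynomial is nonzero, also after setting $w_\infty=0$. A nonzero polynomial does not vanish at all positive integer points. ∎

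## B The Proof of Theorem 4.1

**Sufficiency.** Let $R$ satisfy (1), and list it as a $k$-tuple $\vec z$, repeating nodes if needed. A homomorphism $F\to G$ sends $\vec z$ to a connected tuple $\vec v$ and has its image in $G^h_{\vec v}$.

The labels of the roots tell whether $z_i\mapsto v_i$ defines a homomorphism on $F[R]$. If it does, its extensions are the homomorphisms $F-R\to G^h_{\vec v}$ that send each neighbor of $z_i$ to a node whose $i$-th distance label is 1. Their number is a sum of label-preserving homomorphism counts from labelings of $F-R$. By Fact 3.3, the color histogram of $G^h_{\vec v}$ determines it. Summing over $\vec v$ gives $\hom(F,G)$.

**Necessity.** Suppose $F$ is in the support and no connected set satisfies (1). By Lemma A.2, it suffices to show that $X$ and $X_e$ have the same output whenever $w_\infty=0$.

Each connected tuple of either graph lies over a connected tuple $\vec z$ of $F$. Fix $\vec z$, with node set $R$. We will find an edge $f$ with an end outside $R$ such that every connected $\vec v$ over $\vec z$ has the same histogram in $X$ and $X_f$. The connected tuples over $\vec z$ are the same in these two graphs. As $X_f\cong X_e$ by a fiber-preserving map, the multisets of histograms over $\vec z$ then agree in $X$ and $X_e$, which proves the theorem.

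*Case 1: some node $z$ has $d(z,R)>h$.* Take $f$ at $z$. The rooted subgraphs avoid the fiber over $z$, so they are identical in $X$ and $X_f$.

*Case 2: $\mathrm{tw}(F-R)\ge m$.* Apply Fact 3.4 to $F-R$, and let $f$ meet $\beta(\emptyset)$. Mark the roots $\vec v$ and run $m$-WL on the whole graphs. For an $m$-tuple $\vec x$, let $Z(\vec x)$ be the set of nodes of $F-R$ below its entries.

We claim that whenever an edge $g$ meets $\beta(Z(\vec x))$, the tuple $\vec x$ has the same color in $X$ and $X_g$ in every iteration. This holds initially, because one end of $g$ has no entry of $\vec x$ above it.

For the inductive step, fix a coordinate $i$, and let $Z'$ be the set of nodes of $F-R$ below the other entries. For $z\in V(F)$, choose an edge $g_z$ meeting $\beta((Z'\cup\{z\})\setminus R)$. Consider the multiset of colors obtained by replacing $x_i$ with each node over $z$. By induction, it is the same in $X$ and $X_{g_z}$. Both $g_z$ and $g$ meet $\beta(Z')$. So Lemma A.1(a) gives a fiber-preserving isomorphism $X_{g_z}\to X_g$ that fixes the roots and the other entries, and the multiset is the same in $X_g$. Taking the union over $z$ proves the claim.

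For each $m$-tuple of fibers, choose $g$ as in the claim. Both $g$ and $f$ meet $\beta(\emptyset)$, so Lemma A.1(a) maps $X_g$ to $X_f$ while fixing the roots. Hence the marked graphs $X$ and $X_f$ have equal histograms, and they are $\mathsf C^m$-equivalent.

Membership in the $h$-hop subgraph and each distance label within it are definable from the marks with two variables. (For $h=\infty$, use the number of nodes as the radius.) Relativizing sentences to these definitions shows that the two labeled rooted subgraphs are $\mathsf C^m$-equivalent. By Fact 3.3, their histograms agree. ∎

## C The Proof of Corollary 4.2

**Pruning.** If $0\le j<n$, a connected graph with $n$ nodes has a connected set of $n-j$ nodes within distance $\lceil j/2\rceil$ of every node. To find it, take a spanning tree and delete two leaves per round, or one in the last round if $j$ is odd. Each round increases the distance to the remaining tree by at most one.

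**Necessity and item 3.** In a path with $k+j$ nodes, every connected set of at most $k$ nodes is at distance at least $\lceil j/2\rceil$ from one end. This gives both lower bounds on $h$. A clique with more than $m+k$ nodes violates (1), which gives the remaining negative statements by Fact 3.2.

**Item 1.** Each pattern in the support has at most $m+k$ nodes. Prune at most $m$ nodes to obtain $R$. The pruned nodes induce a graph of treewidth less than $m$.

**Item 2.** By item 1, we need only verify (1) for a non-complete $F$ with $m+k+1$ nodes. A non-complete graph on $m+1$ nodes has treewidth less than $m$. So pruning $m+1$ nodes succeeds unless they form a clique $Q$. In that case $|Q|\ge3$, and $F-Q$ is nonempty and connected.

We claim that $F-a-b$ is then connected for some nonadjacent $a,b$. (Such pairs also appear in Lovász's proof of Brooks' theorem [22].) Suppose not, and enlarge $Q$ to a clique that is maximal subject to $F-Q$ being nonempty and connected.

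If $F-Q$ is a single node $s$, then $F-s-q$ is connected for all $q\in Q$. So $F$ is complete, a contradiction.

Otherwise, fix a spanning tree of $F-Q$. Let $sq$ be an edge with $s\notin Q$ and $q\in Q$, and let $\ell\ne s$ be a leaf of the tree. Then $F-\ell-q'$ is connected for each $q'\in Q\setminus\{q\}$, so $\ell$ is adjacent to all of $Q\setminus\{q\}$. Apply the same observation to two edges from $\ell$ to $Q$ and another leaf $\ell'$. It shows that $\ell'$ is adjacent to all of $Q$, contradicting maximality.

Now prune $m-1$ nodes from $F-a-b$. The remaining $k$ nodes are within distance $\lceil(m-1)/2\rceil+1=\lceil(m+1)/2\rceil$ of every node of $F$. Their complement contains $a$ and $b$, so it is not a clique. ∎

## D The Proof of Theorem 5.2

### D.1 Sufficiency

**Lemma D.1.** *An $r$-thin pattern $F$ has a node set $T$ inducing a tree, such that each component of $F-T$ has at most $r$ nodes and has all its neighbors within a single edge of that tree.*

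*Proof.* If deleting the ends of some edge $uv$ leaves only components with at most $r$ nodes, take $T=\{u,v\}$. Assume there is no such edge.

Fix a spine in each block $B$. Call a component left by deleting its ends a *page* of $B$ if it intersects $B$. Let $U_B$ be the union of the pages. Define $\gamma_B:V(F)\to V(B)$ to be the identity on $B$ and to send each component of $F-V(B)$ to its unique neighbor in $B$. The sets $\gamma_B^{-1}(c)$ are connected, and $U_B$ is the union of those for which $c$ is off the spine.

For distinct blocks $B,B'$, the map $\gamma_B$ has a constant value $c$ on $B'$, and $\gamma_{B'}$ has a constant value $c'$ on $B$. Every node $z$ satisfies $\gamma_B(z)=c$ or $\gamma_{B'}(z)=c'$, because a node with $\gamma_B(z)\ne c$ reaches $B-c$ without touching $B'$. There are three cases.

- *Both $c$ and $c'$ lie on their respective spines.* Then $U_B$ is disjoint from $B'\cup U_{B'}$, and symmetrically.
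- *Exactly one does, say $c'$.* Then $B'\cup U_{B'}\subseteq U_B$.
- *Neither does.* Then each non-page component left by the spine of $B$ lies in $\gamma_{B'}^{-1}(c')$, hence in a page of $B'$. So this spine leaves only components with at most $r$ nodes, which we excluded.

Obtain $T$ by deleting the inclusion-maximal sets $U_B$. Their blocks keep exactly their spines, and all other blocks disappear. Thus $F[T]$ is acyclic, and the components of $F-T$ are pages attached to its edges. It is connected because $F$ is. ∎

Assign each component $K$ of $F-T$ to a tree edge $uv$ containing its neighbors. For an edge $ab$ of $G$, let $n_K(a,b)$ count the homomorphisms $K\to G$ that send neighbors of $u$ to neighbors of $a$, and neighbors of $v$ to neighbors of $b$.

The embedding $s_{ab}$, or equivalently $s_{ba}$, determines $n_K(a,b)$:

- If $|K|=1$, it is the number of neighbors of $a$, of $b$, or of both. The first two are entries of the distance histograms. The third is the number of edges with end labels $(0,1)$ and $(1,1)$.
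- If $|K|\ge2$, each image is a connected set of between 2 and $r$ nodes. It lies in $G^h_{ab}$ because $h\ge r$. The number of valid maps onto such a set depends only on its labeled isomorphism type.

Root the tree at $\rho$. For $u\in T$, define

$$\mu_u(a)=\prod_{v\text{ child of }u}\ \sum_{b:\,ab\in E(G)}\mu_v(b)\prod_{K\text{ assigned to }uv}n_K(a,b).$$

By induction from the leaves, $\mu_u(a)$ is determined by the color of $a$ after enough iterations. Since $\hom(F,G)=\sum_a\mu_\rho(a)$, the model computes $\hom(F,\cdot)$.

### D.2 Necessity

An *$r$-shelter* of $F$ assigns a component $C(u)$ of $F-u$ to each node $u$, and a component $D(uv)$ of $F-u-v$ to each edge $uv$, such that

$$|D(uv)|>r,\qquad D(uv)\subseteq C(u)\cap C(v).$$

**Lemma D.2.** *A pattern that is not $r$-thin has an $r$-shelter.*

*Proof.* Let $B$ be a block without an $r$-spine. Let $C(u)$ be the component containing $B-u$. For $uv$ in $B$, let $D(uv)$ be a component with more than $r$ nodes that intersects $B$. Any other edge $uv$ has at most one end in $B$, and we let $D(uv)$ be the component containing $B-u-v$. The inclusions hold because $D(uv)$ is connected and intersects $B$.

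It remains to bound $|D(uv)|$ for $uv$ outside $B$. Both ends have the same image $c$ under $\gamma_B$, so $C(c)$ avoids them. Hence $D(uv)\supseteq C(c)\supseteq D(cc')$ for any edge $cc'$ of $B$. ∎

**Lemma D.3.** *If $F$ has an $r$-shelter, $w_\infty\ge1$ and $h\ge2$, then the order-$r$ ESC-GNN does not distinguish $X$ from $X_e$.*

*Proof.* Extend the shelter to $F^+$ by setting $C(\infty)=V(F)$ and $D(u\infty)=C(u)$.

**Embeddings.** Because of the hubs, all the graphs have diameter at most 2. Every rooted subgraph is thus the whole graph, and the label of a node is decided by equality and adjacency with the roots.

If $f$ meets $C(u)$, Lemma A.1(b) with $j=1$ shows that each node over $u$ has the same degree in $X$ and $X_f$. Fiber by fiber, it follows that $X$ and all the $X_e$ have the same degree histogram.

Now let $uv$ be an edge of $F^+$, and let $f$ meet $D(uv)$. The graphs $X$ and $X_f$ have the same edges over $uv$. By Lemma A.1(b) with $R=\{u,v\}$ and $j\le r$, the remaining histograms of each such edge also agree. So each edge over $uv$ has the same embedding in $X$ and $X_f$.

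**Message passing.** We show by induction on $t$ that if $x$ lies over $u$ and $g$ meets $C(u)$, then $c^t(x)$ is the same in $X$ and $X_g$. The case $t=0$ is trivial.

For each neighbor $v$ of $u$ in $F^+$, choose $f$ meeting $D(uv)$. The neighbors of $x$ over $v$, and the embeddings of the corresponding edges, agree in $X$ and $X_f$. Their colors agree by induction, since $f$ meets $C(v)$. Both $f$ and $g$ meet $C(u)$, so Lemma A.1(a) maps $X_f$ to $X_g$ while fixing $x$. Thus $x$ receives the same multiset of messages from the fiber over $v$ in $X$ and $X_g$. Taking all $v$ completes the induction.

Each fiber therefore has the same color histogram in $X$ and in some $X_g$, and hence in $X_e$. ∎

Lemmas D.2, D.3 and A.2 prove necessity, which completes the proof of Theorem 5.2.

Applying Lemmas D.3 and A.2 and sufficiency to $p=\hom(F,\cdot)$ also shows that *a pattern is $r$-thin if and only if it has no $r$-shelter*.

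## E The Proof of Theorem 5.3

By Theorem 5.2, we must show that all quotients of $S$ are 2-thin exactly when $S$ is listed. Call a component *large* if it has at least three nodes.

### E.1 The listed patterns are counted

No listed pattern has a 2-shelter. In (a) and in the last graph of (d), deleting the ends of some edge leaves no large component. In the other patterns, deleting some node $u$ leaves components with at most three nodes. In a shelter, however, $C(u)$ contains both a neighbor $v$ of $u$ and $D(uv)$, so it has at least four nodes.

It remains to check that the list is closed under merging two nonadjacent nodes. This is clear for (a).

In (b), put $J=S-\{u,x,y\}$. A merge avoiding $x$ and $y$ stays in (b), as does merging $x$ or $y$ with an isolated node of $J$. Merging $x$ or $y$ with any other $t\in J$ gives (a) through the edge $ut$, because $J-t$ has at most one edge.

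For (c) and (d), let $u$ (and $v$) be the attachment nodes, and let $t$ be any other clique node. The table lists all merges up to symmetry, with "$=$" denoting a merge.

| Attached to the 4-clique | Gives (a) | Gives (b) | Gives (c) | Gives (d) |
|---|---|---|---|---|
| path $uab$, pendant edges $u\ell$ | $a=t$; $b=t$; $b=u$ | $\ell=b$ | $\ell=\ell'$; $\ell=a$; $\ell=t$ | |
| path $uabc$ | $b=t$; $b=u$ | $c=u$ | $a=t$; $a=c$ | $c=t$ |
| cycle $uabcu$ | $b=t$; $b=u$ | | $a=c$ | $a=t$ |
| path $uabv$ | $a=t$; $a=v$ | | | |

### E.2 No other pattern is counted

**Obstacles.** We use the following graphs:

- the 5-cycle and the 5-clique;
- a *theta*: any five-node graph in which two nonadjacent nodes have three common neighbors;
- the *sun*: a triangle with, for each of its edges, a new node adjacent to both ends.

Each is 2-connected, has at least five nodes, and keeps a large component when two adjacent nodes are deleted. If a pattern contains one as an induced subgraph, the block containing it has no 2-spine.

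Assume that all quotients of $S$ are 2-thin. Then no quotient contains an induced obstacle. None contains an induced 5-path either, since merging its ends gives an induced 5-cycle.

Suppose deleting the ends of any edge left a large component, and no single node left two. These large components would form a 2-shelter of $S$. Hence one of the following two cases applies.

**Case 1: $S-u$ has two large components for some node $u$.**

An *arm* is a connected three-node set in $S-u$ containing a neighbor of $u$. Each large component contains one. An arm is *central* if it has a *center*, that is, a node adjacent to $u$ and to both other nodes. Any other arm is an induced path $abc$ with $a$ adjacent to $u$ and $b$ not adjacent to $u$.

Take arms in two different components. If both are central, merge their non-center nodes in pairs, and the two centers give a theta. If neither is central, write them as $abc$ and $a'b'c'$. Merging $a=c'$ and $c=a'$ gives a theta with common neighbors $b,b',u$. So one arm $A$ is central, with center $z$, and the other is a non-central path $abc$.

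Suppose some $t\in A$ is not adjacent to $u$. If $c$ is adjacent to $u$, merging $t=b$ gives a theta with common neighbors $z,a,c$. Otherwise $tzuabc$ is an induced 5-path. So all of $A$ is adjacent to $u$. If $A$ were an induced path $tzt'$, merging $t=a$ and $t'=c$ would give a theta with common neighbors $z,b,u$. Hence $A\cup\{u\}$ is a 4-clique.

This argument applies to every arm in the component of $A$. A further node of that component adjacent to $A$ would therefore complete a 5-clique. So $A$ is the whole component.

If $S$ has an eighth node, it has one, $y$, adjacent to $u$, $a$, $b$ or $c$. Each possibility gives a contradiction.

- If $y$ is adjacent to $b$, merge $a,c,y$ with the three nodes of $A$. Then $b$ and $u$ give a theta.
- Otherwise, if $y$ is adjacent to $u$, merging $y=b$ makes both arms central.
- Otherwise, if $y$ is adjacent to a neighbor of $u$ among $a,c$, that neighbor forms a second central arm with $y$ and $b$.
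- Otherwise $zuabcy$ is an induced 5-path.

Thus $S$ is one of the first two graphs in (d).

**Case 2: $S-u-v$ has no large component for some edge $uv$.**

Call its components *singles* and *pairs*, according to size. With at most one pair we have (a), so assume there are at least two.

Give a node the type $0$, $u$, $v$ or $\ast$ if it is adjacent to neither of $u,v$, only to $u$, only to $v$, or to both. A pair is then a *$u$-pair* (type $u0$ or $uu$), a *$v$-pair* ($v0$ or $vv$), of type $uv$, or *heavy* (containing a node of type $\ast$).

The following rules, and their mirror images under exchanging $u$ and $v$, hold in $S$ and in its quotients.

- **R1.** *There are no two heavy pairs.* Otherwise take a $\ast$-node in each and merge their partners, giving a theta.
- **R2.** *A pair of type $uv$ or $\ast v$ excludes any other pair of type $u0$, $uv$, $\ast0$ or $\ast v$.* Each such pair has exactly one node not adjacent to $u$. Merging these two nodes gives a node that shares both partners and $v$ as neighbors with $u$, which is a theta.
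- **R3.** *Types $u0$ and $v0$ do not both occur.* They would form an induced 5-path with $uv$.

Up to exchanging $u$ and $v$, any two pairs therefore have one of these forms:

1. two $u$-pairs;
2. type $uu$ and a pair that is not a $u$-pair;
3. type $u0$ and one of $\ast0$, $\ast u$, $\ast\ast$;
4. types $uv$ and $\ast\ast$.

*Singles.* In form 4 there is no single, since it could be merged into the $uv$ pair to make that pair heavy.

In forms 2 and 3, a single adjacent to $v$ can be merged with a type-$u$ node of the $u$-pair. This turns $uu$ into $\ast u$ and $u0$ into $\ast0$. It violates R1 or R2 unless the two pairs are $uu$ and $vv$. For these two, a single of type $\ast$ gives a sun when a node of one pair is merged with a node of the other. Singles of both types $u$ and $v$ would let us make both pairs heavy.

Hence, exchanging $u$ and $v$ if necessary, *no single is adjacent to $v$ in forms 2–4*. In particular, a single of type $\ast$ forces form 1.

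*Three or more pairs.* A $u$-pair can be *converted* into a single of type $\ast$: keep a type-$u$ node and merge its partner with $v$. A $v$-pair can be converted symmetrically.

By R1 and R2, any three pairs include a $u$-pair or a $v$-pair. Converting it shows that the other two are both $u$-pairs or both $v$-pairs. Converting one of those instead shows that all three are of the same kind. Up to symmetry, two possibilities remain.

*There are exactly two pairs, of form 2, 3 or 4.* In form 2, after deleting $u$ and the $uu$ pair, all edges lie among three nodes, so (b) holds. Form 3 with $\ast\ast$ is (c). Form 3 with $\ast0$ or $\ast u$ satisfies (a), through the edge from $u$ to the $\ast$-node. Form 4 is the last graph of (d).

*All pairs are $u$-pairs.* Let $q$ be the number of edges of $S-u$. It equals the number of pairs plus the number of singles adjacent to $v$.

- If $q=2$, an edge from $u$ into a pair gives (a).
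- If $q=3$, the three edges are disjoint, and each has an end adjacent to $u$. If one has both ends adjacent to $u$, then (b) holds. Otherwise, merging the three ends not adjacent to $u$ gives a theta.
- If $q\ge4$, convert all but two pairs. At least two singles are now adjacent to $v$, and we can use them to make both pairs heavy. This violates R1.

Thus $S$ is listed in every case. ∎

## F The Proof of Corollary 5.4

Trees and patterns with at most $r+2$ nodes are $r$-thin. A proper quotient of an $L$-path has at most $L$ nodes. With Fact 3.2, this gives the positive statements.

For each negative statement, the support contains a cycle or clique $F$ with at least $r+3$ nodes. (For a path, merge its ends.) This $F$ has the shelter $C(u)=F-u$, $D(uv)=F-u-v$, which settles $h\ge2$.

For $h=1$, we check that the embedding step of Lemma D.3 still holds for this $F$. Membership in the rooted subgraph and the labels are again decided by equality and adjacency with the roots. So only the degree histogram needs a new argument. If a root is a hub, the subgraph is the whole graph, as before.

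Otherwise, let the roots lie over $uv\in E(F)$, and let $f$ meet $D(uv)$. A node of the subgraph lies over some $z$ adjacent to $u$ or $v$ in $F^+$. For such $z$, the graph $F-\{u,v,z\}$ is connected and has at least two nodes. Choose an edge $g$ meeting it.

By Lemma A.1(b) with $R=\{u,v,z\}$ and $j=1$, each subgraph node over $z$ has the same subgraph degree in $X$ and $X_g$. Lemma A.1(a) maps $X_g$ to $X_f$ while fixing the roots. So the degree histograms in $X$ and $X_f$ agree fiber by fiber. The message passing step is unchanged. ∎

## G Limitations

Our results concern graph-level counts and the shortest-path embedding analyzed in [1]. They do not cover the resistance distances added in its experiments.

For ESC-GNN with $h=1$, we prove only the impossibility statements of Corollary 5.4. The necessity part of Theorem 5.2 is false in that case. Let $A$ be the adjacency matrix, and put $\lambda_{uv}(x)=A_{ux}+A_{vx}-A_{ux}A_{vx}$. The one-hop degree histograms determine

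$$\sum_{u,v,x}A_{uv}\,\lambda_{uv}(x)\Big(\sum_yA_{xy}\,\lambda_{uv}(y)\Big)^2 .$$

The only nine-edge term of this motif parameter is $K_5$ minus an edge, with coefficient $-1$, and that graph is not 2-thin. A full classification for one-hop ESC-GNN remains open.
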